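\documentclass[11pt,letterpaper,nosumlimits]{amsart}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{One factorization gives uniqueness of Grothendieck's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Friedland, and Lim proved that, over $\mathbb{R}$ or $\mathbb{C}$, the $(p,q,r)$-norm of the matrix multiplication tensor,
\[
\|\mu_{l,m,n}\|_{p,q,r}=\max_{X,Y,M\neq0}\frac{|\tr(XMY)|}{\|X\|_{p,q}\|Y\|_{q,r}\|M\|_{r,p}},\qquad p,q,r\in[1,\infty],
\]
is bounded independently of $l,m,n$ exactly when $(p,q,r)$ is a cyclic permutation of $(1,2,\infty)$. We replace their case analysis by a single estimate. For $n$ a power of two, the identity $\ell_2^n\to\ell_\infty^n$ factors through every $\ell_p^n$ by explicit contractions. This gives, for such $n$ and for $r\ge2$,
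\[
\|\mu_{n,n,n}\|_{p,q,r}\ge n^{1/2-\max\{0,\,1/q-1/r\}},
\]
a bound in which $p$ does not appear. Up to symmetry, applying it twice shows that boundedness requires $1/p-1/q\ge1/2$ and $1/q-1/r\ge1/2$, which leaves only $(1,2,\infty)$. We also prove their Grothendieck--H\"older inequality, and we include a known short proof of Grothendieck's inequality so that the article is self-contained.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\F$ be either $\mathbb{R}$ or $\mathbb{C}$. Grothendieck's inequality \cite{Grothendieck}, in the matrix form given to it by Lindenstrauss and Pe{\l}czy\'nski \cite{LP}, says that one finite constant $K$ satisfies
\begin{equation}\label{eq:GI}
\max_{\|x_i\|_2=\|y_j\|_2=1}\Bigl|\sum_{i=1}^m\sum_{j=1}^n M_{ij}\langle x_i,y_j\rangle\Bigr|
\le K\max_{|\varepsilon_i|=|\delta_j|=1}\Bigl|\sum_{i=1}^m\sum_{j=1}^n M_{ij}\varepsilon_i\delta_j\Bigr|
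\end{equation}
for all $l,m,n\in\mathbb{N}$ and $M\in\F^{m\times n}$, where $x_i,y_j$ range over $\F^l$ and $\varepsilon_i,\delta_j$ over $\F$. The least such $K$ is the \emph{Grothendieck constant} $K_G^\F$. The survey \cite{Pisier} describes the many uses of \eqref{eq:GI}. The classical upper bounds for $K_G^\F$ are due to Krivine \cite{Krivine} and Haagerup \cite{Haagerup}; see \cite{Saha,HJM} for some recent improvements.

Zhang, Friedland, and Lim \cite{ZFL} connected \eqref{eq:GI} with the \emph{Strassen matrix multiplication tensor} $\mu_{l,m,n}$, whose rank governs the cost of multiplying matrices \cite{BCS}. For $p,q,r\in[1,\infty]$ they considered
\begin{equation}\label{eq:def}
\|\mu_{l,m,n}\|_{p,q,r}\coloneqq\max_{X,Y,M\neq0}\frac{|\tr(XMY)|}{\|X\|_{p,q}\|Y\|_{q,r}\|M\|_{r,p}},
\end{equation}
where $X\in\F^{l\times m}$, $M\in\F^{m\times n}$, $Y\in\F^{n\times l}$, and $\|B\|_{s,t}\coloneqq\max_{x\ne0}\|Bx\|_t/\|x\|_s$. They observed that $K_G^\F$ is the supremum of \eqref{eq:def} over $l,m,n$ when $(p,q,r)=(1,2,\infty)$, and obtained the two theorems below. The lower bound in their version of the first is $l^{-|1/q-1/2|}m^{-|1/p-1/2|}n^{-|1/r-1/2|}$, which is at most the bound $1$ given here.

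\begin{theorem}[Grothendieck--H\"older inequality]\label{thm:GH}
For all $p,q,r\in[1,\infty]$ and $l,m,n\in\mathbb{N}$,
\[
1\le\|\mu_{l,m,n}\|_{p,q,r}\le K_G^\F\cdot l^{|1/q-1/2|}\cdot m^{1-1/p}\cdot n^{1/r}.
\]
\end{theorem}

\begin{theorem}[Uniqueness]\label{thm:unique}
For $p,q,r\in[1,\infty]$, the quantity
\[
K_{p,q,r}\coloneqq\sup_{l,m,n\in\mathbb{N}}\|\mu_{l,m,n}\|_{p,q,r}
\]
is finite if and only if $(p,q,r)$ is one of $(1,2,\infty)$, $(2,\infty,1)$, $(\infty,1,2)$.
\end{theorem}

Our aim is a simpler proof of Theorem~\ref{thm:unique}. Its ``if'' part is Grothendieck's inequality, and the work lies in excluding every other triple. In \cite[Section~5]{ZFL} this is done in two stages. A computation with identity matrices, over the six orderings of $p,q,r$, shows that the exponents must include $1$ and $\infty$. The families $(1,q,\infty)$ and $(1,\infty,r)$ are then treated separately, in seven subcases, using three constructions from Hadamard matrices. We know of no other proof of the full classification. For the family $(1,q,\infty)$, Santos and Serrano-Rodr\'iguez \cite{SS} have since found the exact order $\min\{l,m,n\}^{|1/q-1/2|}$, with lower bounds from Fourier and Hadamard matrices. A forerunner of that case is the converse to Grothendieck's theorem on absolutely summing operators in \cite{LP}.

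Our idea is to remove one exponent from the problem. For each $p$ and each power of two $n$, there is an invertible $n\times n$ matrix $A$ with
\[
\|Ax\|_\infty\le\|x\|_p\le\|Ax\|_2 \qquad\text{for all } x\in\F^n .
\]
Testing \eqref{eq:def} on $(X,M,Y)=(A,A^{-1},I)$ therefore gives an estimate free of $p$. It shows that if $K_{p,q,r}<\infty$, then in the cycle $p\to q\to r\to p$ the reciprocal must drop by at least $1/2$ on arriving at any exponent in $[2,\infty]$. By symmetry we may assume there are two such exponents, and the interval $[0,1]$ has room for two such drops in only one way. This one estimate replaces both stages of the earlier proof and all of its subcases. The only alternative that remains is in the choice of $A$.

The ingredients are classical. The matrix $A$ is an explicit \emph{Dvoretzky--Rogers factorization}, that is, a factorization of the identity $\ell_2^n\to\ell_\infty^n$ through a given space \cite{DR,BS}. We use no theorem about such factorizations. The use of Hadamard matrices to compare $\ell_p^n$ spaces goes back at least to Gurarii, Kadec, and Macaev \cite{GKM}. Identity and Hadamard test matrices, as well as the symmetries in Lemma~\ref{lem:sym}, already appear in \cite{ZFL}. Our contribution is the estimate free of $p$ and the deduction of Theorem~\ref{thm:unique} from it.

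The new argument is in Section~\ref{sec:unique} and needs only Section~\ref{sec:tensor}. Section~\ref{sec:gro} supplies the ``if'' part, including a known proof of \eqref{eq:GI}, which \cite{ZFL} takes as given. Section~\ref{sec:GH} proves Theorem~\ref{thm:GH}.

\section{Matrix multiplication tensor and its symmetries}\label{sec:tensor}

Pairing the product $XM$ with a third matrix $Y$ identifies matrix multiplication with the trilinear form
\[
\mu_{l,m,n}:\F^{l\times m}\times\F^{m\times n}\times\F^{n\times l}\to\F,\qquad (X,M,Y)\mapsto\tr(XMY),
\]
and \eqref{eq:def} is the norm of this form when the three matrices are regarded as operators
\[
\ell_p^m\xrightarrow{\;X\;}\ell_q^l\xrightarrow{\;Y\;}\ell_r^n\xrightarrow{\;M\;}\ell_p^m .
\]
We write $a_+\coloneqq\max\{a,0\}$, set $1/\infty=0$, and define $s^*$ by $1/s+1/s^*=1$. We will repeatedly use the standard consequence of H\"older's inequality
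\begin{equation}\label{eq:holder}
\|x\|_t\le d^{(1/t-1/s)_+}\|x\|_s,\qquad x\in\F^d,\quad s,t\in[1,\infty].
\end{equation}

\begin{lemma}\label{lem:sym}
For all $p,q,r\in[1,\infty]$,
\begin{enumerate}[\upshape (i)]
\item\label{it:rot} $K_{p,q,r}=K_{q,r,p}$;
\item\label{it:dual} $K_{p,q,r}=K_{r^*,q^*,p^*}$.
\end{enumerate}
Both operations on triples permute $(1,2,\infty)$, $(2,\infty,1)$, $(\infty,1,2)$ among themselves.
\end{lemma}
\begin{proof}
From $\tr(XMY)=\tr(YXM)$ we get $\|\mu_{l,m,n}\|_{p,q,r}=\|\mu_{n,l,m}\|_{q,r,p}$. From $\tr(XMY)=\tr(Y^\tp M^\tp X^\tp)$ and $\|B^\tp\|_{t^*,s^*}=\|B\|_{s,t}$ we get $\|\mu_{l,m,n}\|_{p,q,r}=\|\mu_{l,n,m}\|_{r^*,q^*,p^*}$. Now take suprema. The last assertion holds by inspection.
\end{proof}

\section{Grothendieck's constant as a tensor norm}\label{sec:gro}

Nothing in this section is new. The identity below is from \cite[Section~3]{ZFL}. The bound is the truncation argument found in \cite[Chapter~1]{DJT}; see also \cite{Blei}.

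\begin{proposition}\label{prop:KG}
$K_{1,2,\infty}=K_G^\F\le4+2\sqrt3$.
\end{proposition}
\begin{proof}
Let $x_1,\dots,x_m$ be the columns of $X$ and $y_1^\tp,\dots,y_n^\tp$ the rows of $Y$. Then
\begin{gather*}
\|X\|_{1,2}=\max_i\|x_i\|_2,\qquad \|Y\|_{2,\infty}=\max_j\|y_j\|_2,\qquad
\|M\|_{\infty,1}=\max_{|\varepsilon_i|,|\delta_j|\le1}\Bigl|\sum_{i,j}M_{ij}\varepsilon_i\delta_j\Bigr|,\\
\tr(XMY)=\sum_{i,j}M_{ij}\,x_i^\tp y_j=\sum_{i,j}M_{ij}\langle x_i,\overline{y_j}\rangle .
\end{gather*}
By convexity in each variable, the maxima in \eqref{eq:GI} do not change when unit spheres are replaced by unit balls. Since conjugation preserves the unit ball, $K_{1,2,\infty}$ is the best constant in \eqref{eq:GI}.

To bound it, fix $M$ with $\|M\|_{\infty,1}\le1$. Let $\kappa$ be the supremum of $|\sum_{i,j}M_{ij}x_i^\tp y_j|$ over all $l$ and all $x_i,y_j$ in the unit ball of $\ell_2^l$. Note that $\kappa\le\sum_{i,j}|M_{ij}|<\infty$. Given such vectors, let $\xi$ be uniform on $\{\pm1\}^l$ and put $f_i=\xi^\tp x_i$, $g_j=\xi^\tp y_j$, so that $x_i^\tp y_j=\E f_ig_j$. Each $f$ among these functions has $\E|f|^2\le1$. It also has $\E|f|^4\le3$, since only the three pairings of indices contribute to the expansion. Its truncation $f'\coloneqq f/\max\{1,|f|\}$ satisfies
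\[
|f'|\le1,\qquad |f-f'|=(|f|-1)_+\le|f|^2/4,\qquad\text{and so}\qquad\|f-f'\|_{L_2}\le\sqrt3/4 .
\]
Now write
\[
x_i^\tp y_j=\E f_i'g_j'+\E(f_i-f_i')g_j+\E f_i'(g_j-g_j'),
\]
multiply by $M_{ij}$, and sum. The first sum has modulus at most $\|M\|_{\infty,1}\le1$. Each of the other two has modulus at most $\kappa\sqrt3/4$, by the definition of $\kappa$ applied to vectors in the $2^l$-dimensional Euclidean space $L_2(\{\pm1\}^l)$. Hence $\kappa\le1+\kappa\sqrt3/2$, that is, $\kappa\le4+2\sqrt3$.
\end{proof}

\section{Grothendieck--H\"older bounds}\label{sec:GH}

The upper bound is obtained as in \cite[Theorem~4.2]{ZFL}, with both ranges of $q$ handled together. The lower bound needs only one test matrix.

\begin{proof}[Proof of Theorem~\ref{thm:GH}]
Applying \eqref{eq:holder} in the domain and the range of each matrix gives
\[
\|X\|_{1,2}\le l^{(1/2-1/q)_+}\|X\|_{p,q},\qquad
\|Y\|_{2,\infty}\le l^{(1/q-1/2)_+}\|Y\|_{q,r},\qquad
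\|M\|_{\infty,1}\le m^{1-1/p}n^{1/r}\|M\|_{r,p}.
\]
Substituting these into $|\tr(XMY)|\le K_G^\F\|X\|_{1,2}\|Y\|_{2,\infty}\|M\|_{\infty,1}$, which is Proposition~\ref{prop:KG}, yields the upper bound. For the lower bound, let each of $X,M,Y$ have a single nonzero entry, equal to $1$, in position $(1,1)$. The trace and the three norms in \eqref{eq:def} then all equal $1$.
\end{proof}

\section{Only Grothendieck's triple is bounded}\label{sec:unique}

We begin with the factorization.

\begin{lemma}\label{lem:A}
Let $p\in[1,\infty]$ and $n=2^k$. There is an invertible $A\in\mathbb{R}^{n\times n}$ such that
\begin{equation}\label{eq:A}
\|Ax\|_\infty\le\|x\|_p\le\|Ax\|_2\qquad\text{for all } x\in\F^n.
\end{equation}
\end{lemma}
\begin{proof}
If $p\ge2$, take $A=I$. If $p<2$, take $A=n^{1/p-1}H$ with $H=\begin{bsmallmatrix}1&1\\1&-1\end{bsmallmatrix}^{\otimes k}$. As $H$ has entries $\pm1$ and $H^\tp H=nI$, it follows from \eqref{eq:holder} that
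\[
\|Ax\|_\infty\le n^{1/p-1}\|x\|_1\le\|x\|_p\le n^{1/p-1/2}\|x\|_2=\|Ax\|_2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:key}
Let $p,q\in[1,\infty]$, $r\in[2,\infty]$, and $n=2^k$. Then
\begin{equation}\label{eq:key}
\|\mu_{n,n,n}\|_{p,q,r}\ge n^{1/2-(1/q-1/r)_+}.
\end{equation}
In particular, if $r\ge2$ and $K_{p,q,r}<\infty$, then $1/q-1/r\ge1/2$.
\end{proposition}
\begin{proof}
Take $X=A$, $M=A^{-1}$, and $Y=I$, so that $\tr(XMY)=n$. By \eqref{eq:A} we have $\|A\|_{p,\infty}\le1$ and $\|A^{-1}\|_{2,p}\le1$. So \eqref{eq:holder} and $r\ge2$ give
\[
\|X\|_{p,q}\le n^{1/q},\qquad \|M\|_{r,p}\le n^{1/2-1/r},\qquad \|Y\|_{q,r}\le n^{(1/r-1/q)_+}.
\]
Since $a+(-a)_+=a_+$, the three exponents add up to $1/2+(1/q-1/r)_+$, which proves \eqref{eq:key}. The last assertion follows on letting $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The three listed triples have $K_{p,q,r}=K_G^\F<\infty$ by Proposition~\ref{prop:KG} and Lemma~\ref{lem:sym}\eqref{it:rot}.

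Conversely, suppose $K_{p,q,r}<\infty$. At least two of $p,q,r$, or at least two of their conjugates, lie in $[2,\infty]$. By Lemma~\ref{lem:sym} we may therefore assume that $q,r\ge2$. Proposition~\ref{prop:key}, applied to $(r,p,q)$ and to $(p,q,r)$, gives
\[
\frac1p-\frac1q\ge\frac12\qquad\text{and}\qquad\frac1q-\frac1r\ge\frac12 .
\]
All three reciprocals lie in $[0,1]$, so $(1/p,1/q,1/r)=(1,1/2,0)$.
\end{proof}

\section{Conclusion}

Apart from symmetry, Grothendieck's triple is singled out because $1,\,1/2,\,0$ is the only way to descend twice by at least $1/2$ within $[0,1]$. The proof uses only real square matrices, and it shows that for every other triple $\|\mu_{n,n,n}\|_{p,q,r}$ grows at least like a positive power of $n$ along the powers of two. For $(1,q,\infty)$ with $q\ge2$, the bound \eqref{eq:key} matches Theorem~\ref{thm:GH} up to the factor $K_G^\F$, in agreement with \cite{SS}. It does not always give the true rate: at $(2,2,2)$ it gives $\sqrt n$, whereas three identity matrices give $n$.

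\end{document}
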